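\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pol}{\mathcal{P}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Compact Support and Zero Mean Are Necessary and Sufficient for Well-Conditioned Univariate Bases of Tied ReLUs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tying the weights of a group of ReLUs turns the group into one neuron with a new activation function. Shenouda, Zhou and Nowak showed that seven ReLUs forming a B-spline wavelet give univariate networks that stay well conditioned as neurons are added. Their proof rests on the semiorthogonality of that wavelet. We determine all groups that can do this while also approximating every signal. Let $\psi$ be a nonzero piecewise polynomial with finitely many pieces. We prove that some sequence of suitably normalized neurons $\psi(w_kx-b_k)$ has dense span in $L_2[0,1]$ and bounded Gram condition numbers if and only if $\psi$ has compact support and zero mean. No orthogonality or refinement equation is needed. In particular, three ReLUs per group never suffice, while four suffice at any prescribed distinct knots. For each $s<1/2$, the sequence can be chosen so that its first $K$ neurons approximate signals of bounded variation at the rate $K^{-s}$. It also follows that every nonzero compactly supported spline with zero mean generates a Riesz basis of $L_2(\R)$ by suitable dilations and translations. The weights are specially constructed, and the constants depend on $\psi$ and $s$.
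\end{abstract}

\section{Introduction}

An implicit neural representation (INR) stores a signal as a network that maps coordinates to values. Networks built from the ReLU $\sigma(x)=\max\{0,x\}$ learn the fine details of such signals slowly \citep{rahaman}. The difficulty is already visible for a shallow univariate network
\begin{equation}\label{eq:net}
 f(x)=\sum_{k=1}^K v_kg_k(x),\qquad g_k(x)=a_k\,\psi(w_kx-b_k),
\end{equation}
in which only the output weights $v_k$ are trained and the $a_k$ are fixed normalizing factors. For $\psi=\sigma$, with unit slopes and evenly spaced biases, the Gram matrix of the neurons has condition number $\Omega(K^3)$ \citep{zhang}.

\citet{shenouda} address this by making groups of ReLUs share their weights. A group then acts as a single neuron with activation
\begin{equation}\label{eq:group}
 \psi(x)=\sum_{i=0}^{r}\alpha_i\,\sigma(x-t_i).
\end{equation}
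Their choice, the BW-ReLU, has seven terms and equals the linear B-spline wavelet. They prove that a dyadic sequence of these neurons has condition number $\mathcal O(1)$. The argument uses the exact orthogonality of neurons at different scales, a property that almost no pattern $(\alpha_i,t_i)$ has.

This raises the question of how far their theorem extends. Which patterns admit a well-conditioned sequence of neurons that can approximate every signal? One might expect the answer to be a thin family singled out by algebraic identities, as in classical wavelet design. We show that it consists of every pattern that passes two elementary tests. Our contributions are the following.
\begin{enumerate}
\item \textbf{A construction for every localized, zero-mean activation}: If a nonzero piecewise polynomial $\psi$ with finitely many pieces has compact support and zero mean, then some sequence of its neurons is a Riesz basis of $L_2[0,1]$. For any prescribed $s<1/2$, the basis can be made to approximate signals of bounded variation at the rate $K^{-s}$. No fixed features achieve an exponent above $1/2$.
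\item \textbf{A matching obstruction}: The neurons of any other such piecewise polynomial cannot even form a frame, whatever their weights, biases and normalizations. For groups of the form \eqref{eq:group}, the resulting criterion is three linear equations in the $\alpha_i$.
\end{enumerate}

\section{Related Works}

Known spline Riesz bases come from specially designed generators. These include the semiorthogonal wavelets of \citet{chuiwang}, the biorthogonal wavelets of \citet{cdf}, and the short wavelets of \citet{jia} and \citet{han}. \citet{lorentz} study the stability of hierarchical bases with very short masks, including combinations of two or three hat functions, so we do not claim that the existence of a four-ReLU example is new. All these constructions use a refinement equation and a regular grid. \citet{cabrelli} show that generators of wavelet Riesz bases are dense in $L_2$ when the dilation and lattice may vary, but this requires changing the generator. In our problem it is prescribed.

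For a prescribed wavelet with mild regularity, sufficiently dense sampling of dilations and translations gives a frame \citep{daubechies,olsen,grochenig}. A redundant frame does not have uniformly well-conditioned Gram matrices, and redundancy cannot always be removed. Cauchy wavelets generate frames of the Hardy space but no Riesz basis \citep{seip}, and the same holds for exponentials on a disk or a triangle \citep{wan,ortega}. General selection theorems give Riesz sequences of nearly critical density \citep{bownik}, without giving completeness. To our knowledge, it was not known that every compactly supported spline with zero mean generates a Riesz basis. Our obstruction is more elementary. It is a version, for arbitrary weights on a bounded interval, of the classical admissibility condition \citep{daubechies}. For nonnegative activations, see also \citet{powell}.

In the neural network literature, \citet{hong} remove the spectral bias with hat functions at a single scale, which is changed when the width changes. Riesz bases of triangle waves were introduced by \citet{ddfhp} and developed by \citet{schneider} and \citet{antezana}. In a shallow network, the number of ReLUs in each of those features grows with its frequency.

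\section{Which Groups of ReLUs Remedy the Ill-Conditioning}\label{sec:main}

We work with real functions on $[0,1]$; any other bounded interval is equivalent by an affine change of variable. We write $\|\cdot\|$ for the $L_2$ norm and $\TV$ for total variation. A \emph{spline activation} is a piecewise polynomial $\psi:\R\to\R$ with finitely many pieces that is not almost everywhere zero. Continuity is not required. A \emph{neuron} is a function $a\psi(wx-b)$ with $a,w,b\in\R$.

Given a sequence of neurons $g_1,g_2,\dots$, we fit a signal $u$ by solving
\begin{equation}\label{eq:ls}
 \min_{v\in\R^K}\ \frac12\Big\|u-\sum_{k=1}^Kv_kg_k\Big\|^2 .
\end{equation}
The Hessian is the Gram matrix $\G_K=(\langle g_j,g_k\rangle)_{j,k\le K}$, and $\kappa(\G_K)$ denotes the ratio of its extreme eigenvalues. We ask for two properties:
\begin{equation}\label{eq:goal}
 \sup_K\kappa(\G_K)<\infty
 \qquad\text{and}\qquad
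 \operatorname{span}\{g_k:k\ge1\}\text{ is dense in }L_2[0,1].
\end{equation}
Since $\|g_1\|^2$ lies between the extreme eigenvalues, the first property places the spectra of all $\G_K$ in one interval $[A,B]\subset(0,\infty)$. Thus \eqref{eq:goal} says exactly that $(g_k)$ is a Riesz basis. Every Riesz basis is a \emph{frame}, meaning that
\begin{equation}\label{eq:frame}
 A\|u\|^2\le\sum_k\langle u,g_k\rangle^2\le B\|u\|^2\qquad\text{for all }u\in L_2[0,1].
\end{equation}

Both parts of \eqref{eq:goal} matter, since normalized neurons with disjoint supports are perfectly conditioned. Theorem 3.3 of \citet{shenouda} establishes the first part for the BW-ReLU. The sequence written there is not complete, because only three of its neurons are nonzero on the right half of the domain. For that activation, completeness is restored by the interval wavelets of \citet{chuiquak}, which use all interior translates and additional boundary functions.

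We begin with the obstruction.

\begin{proposition}\label{prop:nec}
Let $\psi$ be a spline activation. If some sequence of its neurons is a frame for $L_2[0,1]$, then $\psi$ has compact support and $\int_\R\psi=0$.
\end{proposition}

The proof is in Appendix~\ref{app:nec}. The proposition excludes the ReLU, the hard tanh and the hat function. It concerns a single sequence, so that widening the network keeps the existing neurons. It therefore does not conflict with the good conditioning of hat functions on each fixed uniform grid.

Our main result is that there is no other obstruction.

\begin{theorem}\label{thm:main}
Let $\psi$ be a spline activation with compact support and $\int_\R\psi=0$, and let $0<s<1/2$. There are a sequence of neurons $g_k(x)=\sqrt{w_k}\,\psi(w_kx-b_k)$ with $w_k>0$ and a constant $C=C(\psi,s)$ such that:
\begin{enumerate}
\item[(i)] $\kappa(\G_K)\le C$ for every $K$, and the $g_k$ have dense span in $L_2[0,1]$;
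\item[(ii)] for every $K\ge1$ and every $u$ of bounded variation on $[0,1]$,
\[
 \min_{v\in\R^K}\Big\|u-\sum_{k=1}^Kv_kg_k\Big\|\le CK^{-s}\big(\|u\|+\TV(u)\big).
\]
\end{enumerate}
There is also a sequence of neurons of the same form that is a Riesz basis of $L_2(\R)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Gradient descent on \eqref{eq:ls} with step size $1/B$ contracts the $L_2$ distance to the best fit by a factor $1-A/B$ per step. Started at zero, it therefore reaches the order of accuracy in (ii) in $\mathcal O(\log K)$ steps.

The exponent in (ii) cannot exceed $1/2$ for any fixed features, by a standard argument. Divide $[0,1]$ into $2K$ equal intervals. Their normalized indicators are orthonormal, so the squared norms of their projections onto a $K$-dimensional space sum to at most $K$. One of the unnormalized indicators is then at distance at least $1/(2\sqrt K)$ from that space.

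For tied ReLUs, the two results give a test that can be checked by hand.

\begin{corollary}\label{cor:relu}
Let $\psi\neq0$ be of the form \eqref{eq:group}. Some sequence of its neurons satisfies \eqref{eq:goal} if and only if
\begin{equation}\label{eq:three}
 \sum_i\alpha_i=\sum_i\alpha_it_i=\sum_i\alpha_it_i^2=0 .
\end{equation}
No group of at most three ReLUs qualifies. For any four distinct knots, exactly one group qualifies up to a scalar factor.
\end{corollary}

The proof is in Appendix~\ref{app:cor}.

\section{Conditioning Without Semiorthogonality}

We now describe the construction informally, taking $\psi$ to be a group of ReLUs.

Finite sums of neurons can approximate the elements of an orthonormal wavelet basis closely enough that the sums form a Riesz basis. The difficulty is that each sum uses many neurons. Once every neuron has its own output weight, there are far too many degrees of freedom.

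We give each surplus degree of freedom something to represent. Suppose two neurons in a sum have kinks at almost the same point. At that point we delete a few basis functions of a much finer scale. This leaves a small missing subspace, which we arrange to be orthogonal to affine functions. A coarse neuron can reach the missing subspace only if it has a kink there. Requiring the component in that subspace to vanish then forces a ratio between the two output weights, and small displacements of the kinks set this ratio. The deletion thus has the same effect as tying the two weights.

We arrange the neurons of each sum in a chain and make one deletion at each joint. One combination of the chain reproduces the original sum, and the remaining combinations supply the deleted directions. The last task is to keep all other kinks, at every scale, away from the deletions. This makes the system exactly block triangular, so that errors cannot accumulate across scales.

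\section{Conclusion}

We characterized the spline activations whose neurons can form a complete, uniformly well-conditioned sequence on an interval. The conditioning theorem for the BW-ReLU extends, with completeness, to all of those with compact support and zero mean, and to no others.

Our results concern one input variable and a fixed hidden layer. We have not estimated $C(\psi,s)$, and we expect the value from our construction to be very large. We also do not obtain the faster rates that B-spline wavelets achieve on smooth signals. Small constants and high approximation order therefore remain good reasons to use the BW-ReLU. It would be interesting to know the best condition number for a given activation, and whether Theorem~\ref{thm:main} holds for Gabor wavelets, which have no kinks.

\appendix

\section{Proof of Proposition \ref{prop:nec}}\label{app:nec}

\begin{proof}
Suppose that $\psi$ is not compactly supported, or is compactly supported with $\int\psi\ne0$. After an affine change of variable, its knots lie in $[0,1]$. Put $\Omega=[1/4,3/4]$ and
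\[
 n(g)^2=\int_0^1\Big(\int_0^xg\Big)^2dx .
\]
We claim that every neuron $g(x)=a\psi(wx-b)$ satisfies
\begin{equation}\label{eq:L1}
 \|g\|_{L_1(\Omega)}\le C\,n(g),
\end{equation}
where $C$ depends only on $\psi$. We use the following consequence of the equivalence of norms on polynomials of bounded degree, applied to the primitive of $g$. If $g$ is a polynomial on a subinterval of $[0,1]$ of length at least $\delta$, then $g$ and its derivatives are bounded there by $C_\delta\,n(g)$.

If $|w|\le8$, the knots of $g$ are separated by a distance depending only on $\psi$. Every piece of $g$ that meets $\Omega$ then intersects $[0,1]$ in an interval of length bounded below, and \eqref{eq:L1} follows.

If $|w|>8$, the interval $\Gamma=\{x:wx-b\in[0,1]\}$ has length less than $1/8$. If it misses $\Omega$, then $g$ is a polynomial on $\Omega$ and we are done. Otherwise $\Gamma\subset[1/8,7/8]$, so $g$ and its derivatives are bounded by $Cn(g)$ on both components of $[0,1]\setminus\Gamma$. Since $\int_\Gamma|g|\le C|a/w|$, it remains to show that $|a/w|\le Cn(g)$. If an unbounded piece of $\psi$ is a nonzero polynomial of degree $k$, the $k$th derivative of $g$ gives $|aw^k|\le Cn(g)$, which suffices. If both unbounded pieces vanish, then $\int\psi\neq0$ and the primitive of $g$ equals $a|w|^{-1}\int\psi$ on $[7/8,1]$. This proves \eqref{eq:L1}.

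Now let $(g_k)$ satisfy the upper bound in \eqref{eq:frame}. Then
\[
 \sum_k\|g_k\|_{L_1(\Omega)}^2\le C^2\int_0^1\sum_k\langle \one_{[0,x]},g_k\rangle^2\,dx\le C^2B .
\]
The functions $u_j(x)=\sin(4\pi jx)\one_\Omega(x)$ have norm $1/2$. For each $k$, the inner product $\langle u_j,g_k\rangle$ tends to zero as $j\to\infty$ and is bounded in absolute value by $\|g_k\|_{L_1(\Omega)}$. By dominated convergence, $\sum_k\langle u_j,g_k\rangle^2\to0$. Hence the lower bound in \eqref{eq:frame} fails.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Notation}

We write $\Pol_n$ for the polynomials of degree at most $n$ and $\Pi_X$ for the orthogonal projection onto $X$.

After an affine change of variable, $[0,1]$ is the smallest closed interval outside which $\psi$ vanishes. Let $0=t_0<\dots<t_r=1$ be its knots and $p$ the largest degree of its pieces. Let $m$ be the least nonnegative integer with $\int x^m\psi\ne0$. It exists by the Weierstrass theorem, and $m\ge1$ by assumption. The $m$-fold primitive $\Psi$ of $\psi$, taken from $-\infty$, is supported in $[0,1]$ and has $\int\Psi\ne0$.

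During the construction, a neuron is a function $\psi((x-y)/(y'-y))$ with $y<y'$. It has \emph{endpoints} $y,y'$, \emph{width} $y'-y$ and \emph{knots} $(1-t_j)y+t_jy'$. It is orthogonal on $\R$ to $\Pol_{m-1}$.

\paragraph{Norms.}
We use the multiresolution analysis of \citet{alpert}. Let $V_j\subset L_2[0,1]$ consist of the functions that agree with an element of $\Pol_{m-1}$ on each dyadic interval of length $2^{-j}$. Put $\Delta_j=\Pi_{V_{j+1}}-\Pi_{V_j}$ and $H=V_0^\perp$. Throughout, $\tau$ stands for either $0$ or $s$. For $f\in H$ define
\[
 \|f\|_\tau^2=\sum_{j\ge0}4^{j\tau}\|\Delta_jf\|^2,\qquad
 \|f\|_*=\sum_{j\ge0}2^{js}\|\Delta_jf\| .
\]
Thus $\|f\|_0=\|f\|$. Approximation by step functions gives $\|\Delta_jf\|\le2^{-j/2}\TV(f)$. Since $s<1/2$,
\begin{equation}\label{eq:tv}
 \|f\|_\tau\le\|f\|_*\le C\TV(f).
\end{equation}
Dominated convergence also shows that, in $H$,
\begin{equation}\label{eq:conv}
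 \|f_n-f\|\to0\ \text{ and }\ \sup_n\TV(f_n)<\infty
 \quad\Longrightarrow\quad\|f_n-f\|_*\to0 .
\end{equation}
In particular, a neuron supported in $[0,1]$ depends continuously on its endpoints in $\|\cdot\|_*$.

\paragraph{Cells.}
Let $M=2^L$, with $L$ to be chosen. A \emph{cell of level $n\geq0$} is an interval $[jM^{-n},(j+1)M^{-n}]\subset[0,1]$ with $j\in\Z$. For any interval $I=[x_I,x_I+|I|]$, put
\[
 U_If(x)=|I|^{-1/2}f\big((x-x_I)/|I|\big)\quad\text{on }I,
\]
and $U_If=0$ elsewhere. Let $W=V_L\cap H$. The spaces $U_IW$, over all cells $I$, are mutually orthogonal for both norms $\|\cdot\|_\tau$. Every $f\in H$ has a unique decomposition
\begin{equation}\label{eq:decomp}
 f=\sum_IU_I\phi_I,\qquad\phi_I\in W,\qquad
 \|f\|_\tau^2=\sum_I|I|^{-2\tau}\|\phi_I\|_\tau^2 .
\end{equation}

Put $B_k=\sum_{kL\le j<(k+1)L}\Delta_j$. For a linear map $A:W\to H$, let $N_\tau(A)$ be the sum over $k\ge0$ of the operator norms of $B_kA$, with $\|\cdot\|_\tau$ on both sides. The function $U_IB_kA\phi_I$ lies in the sum of the spaces $U_JW$ for which $J\subset I$ is $k$ levels below $I$. For fixed $k$, these functions are therefore orthogonal as $I$ varies. The triangle inequality in $k$ gives
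\begin{equation}\label{eq:op}
 \Big\|\sum_IU_IA\phi_I\Big\|_\tau\le N_\tau(A)\Big\|\sum_IU_I\phi_I\Big\|_\tau .
\end{equation}
For a single $g\in H$, the same argument gives
\begin{equation}\label{eq:bessel}
 \Big\|\sum_Ic_IU_Ig\Big\|_\tau\le\|g\|_*\Big(\sum_I|I|^{-2\tau}c_I^2\Big)^{1/2}.
\end{equation}

\paragraph{The window.}
Choose a piece of $\psi$ on which it is a nonzero polynomial of degree $p$, and let $\lambda_0$ be its length. Fix an integer $\Lambda>1+4/\lambda_0$. For an integer $\ell\ge p+2$ and $M\ge2\Lambda\ell$, put
\[
 h=\frac{\Lambda\ell}{M}\le\frac12,\qquad
 P=\Big[h-\frac{\ell}{M},\,h\Big],\qquad
 \gamma=\frac hM .
\]
The \emph{window} $P\subset(h/2,h]$ is a union of $\ell$ cells of level one. Consider the neuron of width $2|P|/\lambda_0$ whose chosen piece has the same center as $P$. Its endpoints lie in $(h/2,2h)\subset(\gamma,1)$, on opposite sides of $P$. On a neighborhood of $P$ it is a polynomial of degree exactly $p$. We call it the \emph{bridge}.

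The directions that we will delete are described by
\[
 E=\{q\in V_L:\ q=0\text{ outside }P,\ q\perp\Pol_p\},\qquad e=\dim E .
\]
This space contains the step function with values $(-1)^j\binom{p+1}{j}$, $0\le j\le p+1$, on the last $p+2$ cells of $P$. Hence $e\ge1$, and some $q\in E$ has $q(h-)\ne0$. For an interval $J$ we put $E_J=U_JE$, and write $P_J$ for the copy of $P$ in $J$.

\subsection{A basis adapted to the window}

\begin{lemma}\label{lem:basis}
One can choose $\ell$, $M$, integers $d'\le d$, piecewise polynomials $f_1,\dots,f_d\in H$ and $\eta>0$ as follows. Every $f_i$ vanishes on $[0,\gamma]$, and for $i\le d'$ it agrees on $P$ with an element of $\Pol_p$. Whenever $F_i\in H$ and $\|F_i-f_i\|_*<\eta$ for all $i$:
\begin{enumerate}
\item[(a)] the functions $U_IF_i$ form a Riesz basis of $H$, and the expansion $f=\sum x_{I,i}U_IF_i$ satisfies $\|f\|_\tau^2\asymp\sum|I|^{-2\tau}x_{I,i}^2$ for $\tau=0,s$;
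\item[(b)] the vectors $\Pi_EF_i$ with $i>d'$ are linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
Constants $C$ in this proof depend only on $\psi$ and $s$. We first show that
\begin{equation}\label{eq:local}
 \|\phi\|_{L_2[0,h]}\le Ch^\tau\|\phi\|_\tau\qquad(\phi\in W).
\end{equation}
The sum of the $\Delta_j\phi$ with $2^jh>1$ has norm at most $h^\tau\|\phi\|_\tau$. For the other $j$, the bound $\|\Delta_j\phi\|_\infty\le C2^{j/2}\|\Delta_j\phi\|$ gives
\[
 \|\Delta_j\phi\|_{L_2[0,h]}\le Ch^\tau(2^jh)^{1/2-\tau}\|\phi\|_\tau .
\]
Summing this geometric series proves \eqref{eq:local}. We now make two corrections to $\phi\in W$.

\emph{Clearing $[0,\gamma]$.} Put $A_1\phi=-\phi\one_{[0,\gamma]}+\rho\one_{[1/2,1]}$, where $\rho\in\Pol_{m-1}$ is the unique polynomial for which $A_1\phi\in H$. The function $\phi$ is a polynomial on $[0,1/M]$, and $[0,\gamma]$ is a fraction $h$ of that interval. Hence
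\[
 \|A_1\phi\|\le C\|\phi\|_{L_2[0,\gamma]}\le Ch^{1/2}\|\phi\|_{L_2[0,1/M]}\le Ch^{1/2+\tau}\|\phi\|_\tau .
\]
Since $A_1\phi\in V_{2L}$, only $B_0$ and $B_1$ contribute to $N_\tau(A_1)$, and
\begin{equation}\label{eq:A1}
 N_\tau(A_1)\le CM^{2\tau}h^{1/2+\tau}\le C\ell^{1/2+\tau}M^{\tau-1/2}.
\end{equation}

\emph{Straightening on $P$.} Let $Y=\{\Pi_{V_L}(\pi\one_P):\pi\in\Pol_p\}$. The elements of $V_L$ supported in $P$ form the orthogonal sum $Y\oplus E$. For $\pi\in\Pol_p$,
\[
 \|\pi\one_P-\Pi_{V_L}(\pi\one_P)\|\le M^{-1}\|\pi'\one_P\|\le C\ell^{-1}\|\pi\one_P\| .
\]
So for large $\ell$ there is a unique $\pi\in\Pol_p$ with $\Pi_{V_L}(\pi\one_P)=\Pi_Y\phi$, and it satisfies $\|\pi\one_P\|\le2\|\phi\one_P\|$. Put $A_2\phi=\pi\one_P-\Pi_Y\phi$. Then $A_2\phi\perp V_L$, and \eqref{eq:local} gives $\|A_2\phi\|\le C\ell^{-1}h^\tau\|\phi\|_\tau$. As $A_2\phi$ is a polynomial of bounded degree on each cell of level one, $\|\Delta_jA_2\phi\|\le C2^{-j}M\|A_2\phi\|$ for $j\ge L$. Therefore
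\begin{equation}\label{eq:A2}
 N_\tau(A_2)\le CM^\tau\ell^{-1}h^\tau\le C\ell^{\tau-1}.
\end{equation}

Choose first $\ell$ and then $M$ so that \eqref{eq:A1} and \eqref{eq:A2} are at most $1/8$ for both values of $\tau$. Put $T\phi=\phi+A_1\phi+A_2\phi$. This function vanishes on $[0,\gamma]$. It satisfies $\Pi_ET\phi=\Pi_E\phi$, because $A_1\phi$ vanishes on $P$ and $A_2\phi\perp V_L$. If $\phi\perp E$, then $\phi\one_P=\Pi_Y\phi$, so $T\phi=\pi$ on $P$.

Take a basis $\phi_1,\dots,\phi_d$ of $W$ whose first $d'$ elements form a basis of $W\cap E^\perp$, and put $f_i=T\phi_i$. The vectors $\Pi_Ef_i=\Pi_E\phi_i$ with $i>d'$ are independent, so (b) holds for small $\eta$. Also, for small $\eta$, the linear map $A_3:\phi_i\mapsto F_i-f_i$ has $N_\tau(A_3)\le1/4$. By \eqref{eq:op}, the operator $U_I\phi_i\mapsto U_IF_i$ then differs from the identity by at most $1/2$ in both operator norms. Its Neumann series and \eqref{eq:decomp} give (a).
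\end{proof}

These objects are now fixed, and later constants may depend on them.

\subsection{Approximation by chains}

Call a neuron \emph{$i$-allowed} if its endpoints lie in $(\gamma,1)$ and, when $i\le d'$, it has no knot in $P$. This is an open condition on the endpoints. The bridge is $i$-allowed for every $i$. For $i\le d'$, every $i$-allowed neuron is orthogonal to $E$.

A \emph{chain} consists of points $z_0,\dots,z_n$ whose successive differences are nonzero and alternate in sign, together with nonzero coefficients $c_j$ having the sign of $z_j-z_{j-1}$. Its $j$th neuron $g_j$ has endpoints $z_{j-1}$ and $z_j$, in whichever order they occur. Its \emph{sum} is $\sum_jc_jg_j$.

\begin{lemma}\label{lem:chain}
For each $i$, there is a chain of $i$-allowed neurons whose sum is at $\|\cdot\|_*$-distance less than $\eta/2$ from $f_i$.
\end{lemma}

\begin{proof}
\emph{Step 1: approximation on an interval.} Let $f\in H$ be a piecewise polynomial supported in an interval $\Gamma$. We show that it is a $\|\cdot\|_*$-limit of combinations of neurons with endpoints in the interior of $\Gamma$. Shrink $f$ slightly toward the center of $\Gamma$ and mollify it. Both operations preserve the vanishing moments. By \eqref{eq:conv}, we may thus assume that $f=u^{(m)}$ with $u$ smooth and compactly supported inside $\Gamma$. For $\Psi_\varepsilon=\varepsilon^{-1}\Psi(\cdot/\varepsilon)$,
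\[
 (f*\Psi_\varepsilon)(x)=\varepsilon^{-m-1}\int u(y)\,\psi\Big(\frac{x-y}{\varepsilon}\Big)dy .
\]
As $\varepsilon\to0$, the left side tends to $(\int\Psi)f$. For fixed small $\varepsilon$, the right side is the limit of its Riemann sums, which are combinations of the required neurons. Both limits hold in $L_2$ with bounded total variation, so \eqref{eq:conv} applies.

\emph{Step 2: allowed neurons approximate $f_i$.} For $i>d'$, apply Step 1 on $[\gamma,1]$. For $i\le d'$, the $m$-fold primitive of $f_i$ agrees on $P$ with an element of $\Pol_{p+m}$. The $m$-fold primitive of the bridge is a polynomial of degree exactly $p+m$ near $P$, and the small translates of such a polynomial span $\Pol_{p+m}$. So there is a combination $g$ of $i$-allowed translates of the bridge such that the $m$-fold primitive of $f_i-g$ vanishes on $P$. The parts of $f_i-g$ to the left and right of $P$ then each lie in $H$. Apply Step 1 on $[\gamma,\min P]$ and on $[h,1]$.

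\emph{Step 3: forming a chain.} Take a combination from Step 2 at distance less than $\eta/2$ from $f_i$, with nonzero coefficients. View each neuron as a step between its endpoints, directed to the right if its coefficient is positive and to the left otherwise. We join these steps into one walk with alternating directions.

Let $O=(\gamma,1)$ if $i>d'$, and $O=(\gamma,1)\setminus P$ otherwise. Every step within a component of $O$ is an $i$-allowed neuron. Any two points of a component can be joined by an alternating walk with prescribed first and last directions. If these directions differ, move beyond both points and come back. If they agree, first make one short step and then use the previous case. To pass between components, use the bridge as an intermediate step. Finally, give the inserted steps coefficients of the required signs and sufficiently small size.
\end{proof}

\subsection{Locking the coefficients}

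Fix these $d$ chains, and call their interior points $z_1,\dots,z_{n-1}$ \emph{joints}. A joint is a left endpoint of both adjacent neurons or a right endpoint of both, and their coefficients have opposite signs. At each joint of chain $i$, attach $e-1$ further short $i$-allowed neurons with coefficient zero, having the joint as their endpoint on that same side. The chain and its attached neurons form \emph{cluster $i$}. For a coefficient vector $c$ on a cluster, $c_1$ denotes the coefficient of the first neuron of the chain.

The \emph{nodes} are the points of all chains together with the far endpoints of the attached neurons. We treat them as distinct labels $\nu=1,\dots,N$, even if some positions coincide, and write $z^0\in(\gamma,1)^N$ for their positions. Each neuron has two distinct nodes. We write $g\sim\nu$ if $\nu$ is a node of $g$.

We now perturb the neurons. Given $z\in\R^N$, an integer $D$, a shift $\xi\ge0$ and offsets $\theta_{g,\nu}\in[0,1]$, move the endpoint of $g$ at node $\nu$ to
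\begin{equation}\label{eq:move}
 z_\nu+M^{-D}(\theta_{g,\nu}+\xi).
\end{equation}
We keep the name $g$ for the moved neuron. For each joint $\nu$, put
\[
 J_\nu=[z_\nu,z_\nu+M^{-D}],\qquad
 R_\nu c=\Pi_{E_{J_\nu}}\sum_{g\sim\nu}c_g\,g .
\]

\begin{lemma}\label{lem:lock}
There are offsets and $\delta\in(0,1)$ such that the following hold whenever $\|z-z^0\|_\infty<\delta$, $0\le\xi\le\delta$ and $D\ge1/\delta$. All $z_\nu$ and $J_\nu$ lie in $(\gamma,1)$, and for each cluster $i$:
\begin{enumerate}
\item[(a)] its neurons are $i$-allowed;
\item[(b)] the map $c\mapsto(c_1,(R_\nu c)_\nu)$ is a bijection onto $\R\times\prod_\nu E_{J_\nu}$, where $\nu$ runs over its joints;
\item[(c)] there is a vector $c^{(i)}$ with $c^{(i)}_1\ne0$ and $R_\nu c^{(i)}=0$ at all its joints, such that $F_i=\sum_gc_g^{(i)}g$ satisfies $\|F_i-f_i\|_*<\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le k\le p$, let $Q_k(\theta)=\Pi_E[(\cdot-\theta)_+^k]$, where $x_+^0=\one_{\{x>0\}}$. This is continuous in $\theta$ and has three further properties.

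First, the vectors $Q_k(\theta)$ with $\theta$ in the interior of $P$ span $E$. Indeed, if $q\in E$ is orthogonal to all of them, differentiating $\int_\theta^hq(x)(x-\theta)^kdx=0$ a total of $k+1$ times gives $q=0$. Second,
\begin{equation}\label{eq:edge}
 Q_k(h-\varepsilon)=\varepsilon^{k+1}\big(q_k+o(1)\big)\qquad(\varepsilon\downarrow0),
\end{equation}
where $q_k\in E$ represents the nonzero functional $q\mapsto q(h-)/(k+1)$. Third, since $E\perp\Pol_p$, we have $\Pi_E[(\theta-\cdot)_+^k]=(-1)^{k+1}Q_k(\theta)$.

Consider a joint $\nu$ at which left endpoints meet. Write $\psi(t)=\beta t^k(1+\mathcal O(t))$ as $t\downarrow0$, with $\beta\neq0$ and $k\le p$. If $g\sim\nu$ has width $\lambda_g$, then uniformly for $x\in[0,1]$, $z$ near $z^0$ and $\xi\in[0,1]$,
\[
 g(z_\nu+M^{-D}x)=\beta\lambda_g^{-k}M^{-Dk}\big((x-\theta_{g,\nu}-\xi)_+^k+\mathcal O(M^{-D})\big).
\]
Identify $E_{J_\nu}$ with $E$. After multiplication by a nonzero scalar depending on $D$, the map $R_\nu$ therefore converges to
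\begin{equation}\label{eq:limit}
 c\longmapsto\sum_{g\sim\nu}c_g\lambda_g^{-k}Q_k(\theta_{g,\nu})
\end{equation}
as $(z,\xi,D)\to(z^0,0,\infty)$. In \eqref{eq:limit} and below, the $\lambda_g$ are the unperturbed widths. By the third property, the same holds where right endpoints meet, with $k$ the order of vanishing of $\psi$ at $1$.

Let $g$ and $g'$ be the chain neurons before and after $\nu$, and let $c^0$ be the original coefficients. The opposite signs give
\[
 \rho=-\frac{c^0_{g'}\lambda_{g'}^{-k}}{c^0_g\lambda_g^{-k}}>0 .
\]
Choose $\theta_1,\dots,\theta_{e-1}\in P$ so that $q_k,Q_k(\theta_1),\dots,Q_k(\theta_{e-1})$ is a basis of $E$. Use these as the offsets of the attached neurons, and set
\[
 \theta_{g,\nu}=h-\rho^{1/(k+1)}\varepsilon,\qquad\theta_{g',\nu}=h-\varepsilon .
\]
At nodes that are not joints, use offset zero.

By \eqref{eq:edge}, for small $\varepsilon$ the $e$ vectors in \eqref{eq:limit} belonging to neurons other than $g$ form a basis of $E$. Thus $c_g$ and the value of \eqref{eq:limit} determine the other $e$ coefficients uniquely. Proceeding along the chain proves (b) for the limiting maps.

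Suppose now that \eqref{eq:limit} vanishes. Divide it by $\varepsilon^{k+1}$ and expand in the chosen basis. As $\varepsilon\to0$, the unique solution has $c_{g'}=(c^0_{g'}/c^0_g+o(1))c_g$, and the attached coefficients are $o(1)c_g$. Hence the solution on the whole cluster with $c_1=c_1^0$ tends to $c^0$. Fix $\varepsilon$ so small that, for every cluster, this solution applied to the unperturbed neurons gives a function at distance less than $3\eta/4$ from $f_i$.

With these offsets fixed, all assertions hold for small $\delta$. This follows from the openness of being $i$-allowed, the continuity of matrix inversion, and the continuity of neurons in $\|\cdot\|_*$.
\end{proof}

\subsection{Keeping other knots out of the windows}

If $z\in M^{-D}\Z^N$, each $J_\nu$ is a cell of level $D$. For a cell $I'$, let $J(I',\nu)$ be the copy of $J_\nu$ in $I'$. It is a cell $D$ levels below $I'$.

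\begin{lemma}\label{lem:avoid}
The parameters in Lemma~\ref{lem:lock} can be chosen so that $z\in M^{-D}\Z^N$ has distinct coordinates and the following holds. Let $I,I'$ be cells, $\nu$ a joint and $g$ a neuron of any cluster. If $J=J(I',\nu)$ is a proper subcell of $I$, then $U_Ig$ has no knot in $P_J$, unless $I=I'$ and $g\sim\nu$.
\end{lemma}

\begin{proof}
Rescale $I$ to $[0,1]$. By \eqref{eq:move}, a knot of $g$ has the form
\[
 y=x(z)+M^{-D}(\vartheta+\xi),
\]
where $x(z)$ is a fixed convex combination of the two node coordinates of $g$, and $\vartheta\in[0,1]$ is fixed. The cells $I$ and $I'$ both contain $J$, so they are nested.

If $I'$ lies $n\ge0$ levels below $I$, then $y\in J$ implies
\begin{equation}\label{eq:below}
 \dist(M^ny-z_\nu,\Z)\le M^{-D}.
\end{equation}
If $I'$ lies $n\ge1$ levels above $I$, then $n<D$ and
\begin{equation}\label{eq:above}
 J=\big[\{M^nz_\nu\},\ \{M^nz_\nu\}+M^{n-D}\big],
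\end{equation}
where braces denote the fractional part.

Let $N_1$ be the number of pairs consisting of a knot of a cluster neuron and a joint. Choose positive integers $S$ and $n_0$ with
\begin{equation}\label{eq:S}
 M^S>2(N_1S+1),\qquad4N_1SM^{-n_0}\le\delta .
\end{equation}
We now choose $z$, $D$ and $\xi$, in this order.

\emph{Choice of $z$.} We require distinct coordinates and
\begin{equation}\label{eq:C1}
 M^nx(z)-z_\nu\notin\Z\qquad(0\le n<n_0)
\end{equation}
for all pairs, except when $n=0$ and $g\sim\nu$. Each linear form in \eqref{eq:C1} is nonzero. For $n\ge1$ its coefficients sum to $M^n-1$, and for $n=0$ the coefficient of $z_\nu$ is $-1$. These requirements exclude a locally finite union of hyperplanes. They therefore hold throughout some open cube inside $\{\|z-z^0\|_\infty<\delta\}$.

For large $D_0$, the points of $M^{-D_0}\Z^N$ in this cube form a product set with at least $c_0M^{D_0}$ values per coordinate, where $c_0>0$ is independent of $D_0$. We claim that one of them satisfies, for all pairs,
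\begin{equation}\label{eq:C2}
 \{M^nz_\nu\}\ne x(z)\qquad(1\le n<D_0).
\end{equation}
If $x$ depends on a coordinate other than $z_\nu$, fixing all remaining coordinates leaves at most one value that gives equality. So equality holds on a fraction at most $1/(c_0M^{D_0})$ of the points. Otherwise $x(z)=z_\nu$, and equality would make $z_\nu$ periodic under $t\mapsto\{Mt\}$. This is impossible, since $z_\nu\ne0$ and its orbit ends at $0$. The total fraction excluded is at most $N_1D_0/(c_0M^{D_0})$, which is less than one for large $D_0$. Fix such $D_0$ and $z$.

\emph{Choice of $D$.} As $D\to\infty$, we have $y\to x(z)$ uniformly in $\xi\in[0,\delta]$. So for all large $D\ge\max\{D_0,1/\delta\}$, condition \eqref{eq:C1} rules out \eqref{eq:below} for $n<n_0$, apart from the permitted exception. Likewise \eqref{eq:C2} keeps $y$ out of \eqref{eq:above} for $n<D_0$. For $D_0\le n<D$, the cell \eqref{eq:above} is $[0,M^{n-D}]$. Its window lies in $[0,h/M]=[0,\gamma]$, which contains no knot. Fix such a $D$, large enough that also
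\begin{equation}\label{eq:gap}
 M^{-n_0-S}(M^D-2)>\delta .
\end{equation}

\emph{Choice of $\xi$.} It remains to rule out \eqref{eq:below} for all $n\ge n_0$. We use a nested interval argument of the kind familiar for lacunary sequences \citep[see, e.g.,][]{pollington}. For each pair and each $n$, the bad values of $\xi$ form closed intervals of length $2M^{-n}$, repeated with period $M^{D-n}$.

Start with $X_0=[0,\delta]$. Given a closed interval $X_j$ of length $\delta M^{-jS}$, consider the $n$ with $n_0+jS\le n<n_0+(j+1)S$. By \eqref{eq:gap}, $X_j$ meets at most one bad interval for each pair and each such $n$. This gives at most $N_1S$ bad intervals, of total length at most $2N_1SM^{-n_0-jS}\le|X_j|/2$. Their complement in $X_j$ has a component of length at least $|X_j|/(2N_1S+2)$. By \eqref{eq:S}, that component contains a closed interval $X_{j+1}$ of length $\delta M^{-(j+1)S}$. Take $\xi\in\bigcap_jX_j$.
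\end{proof}

\subsection{Assembling the network}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix the clusters given by Lemmas~\ref{lem:lock} and~\ref{lem:avoid}, and the corresponding functions $F_i$.

\paragraph{Step 1: The neurons.}
We mark cells by induction on their level. An unmarked cell \emph{carries} all $d$ clusters, and a marked cell carries only the clusters $i\le d'$. Cells of level less than $D$ are unmarked. A cell of level $n+D$ is marked exactly when it equals $J(I',\nu)$ for a cell $I'$ of level $n$ and a joint $\nu$ of a cluster carried by $I'$. The pair $(I',\nu)$ is then unique, because $z$ has distinct coordinates.

Let $\mathcal N$ be the family of all $U_Ig$, where $g$ belongs to a cluster carried by $I$. We will show that $\mathcal N$ is a Riesz basis of $H$.

\paragraph{Step 2: Orthogonality.}
If $J=J(I',\nu)$ is marked and $U_Ig\in\mathcal N$, then
\begin{equation}\label{eq:orth}
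 U_Ig\perp E_J\qquad\text{unless }I=I'\text{ and }g\sim\nu .
\end{equation}
This is clear when $I$ and $J$ have disjoint interiors. If $I\subsetneq J$, the elements of $E_J$ are polynomials of degree less than $m$ on $I$, and $g\in H$. If $I=J$, then $g$ is $i$-allowed for some $i\le d'$, so $g\perp E$. If $J\subsetneq I$, then apart from the stated exception Lemma~\ref{lem:avoid} shows that $U_Ig$ is a polynomial of degree at most $p$ on $P_J$.

For $f\in H$, define $Rf=(\Pi_{E_J}f)_{J\text{ marked}}$. We claim that
\begin{equation}\label{eq:R}
 \sum_{J\text{ marked}}|J|^{-2\tau}\|\Pi_{E_J}f\|^2\le C\|f\|_\tau^2 .
\end{equation}
At level $n$, the spaces $E_J$ have disjoint supports, lie in $V_{(n+1)L}$ and are orthogonal to constants. So $\Delta_jf$ contributes nothing when $j\ge(n+1)L$. When $j<nL$, subtracting its mean on each cell of level $n$ leaves a function of norm at most $C2^jM^{-n}\|\Delta_jf\|$. For the remaining $j$, that bound is trivial. Hence
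\[
 M^{n\tau}\Big(\sum_{J\text{ of level }n}\|\Pi_{E_J}f\|^2\Big)^{1/2}
 \le C\sum_{j<(n+1)L}(2^jM^{-n})^{1-\tau}\,2^{j\tau}\|\Delta_jf\| .
\]
The kernel on the right has bounded row and column sums, and Schur's test gives \eqref{eq:R}.

\paragraph{Step 3: The kernel of $R$.}
Call $U_IF_i$ \emph{retained} if $I$ carries cluster $i$. By \eqref{eq:orth} and Lemma~\ref{lem:lock}(c), every retained function lies in $\ker R$.

Conversely, expand $f\in\ker R$ in the basis of Lemma~\ref{lem:basis}(a), and subtract the retained terms. Since $R$ is bounded, the remainder
\[
 \sum_{J\text{ marked}}\ \sum_{i>d'}x_{J,i}U_JF_i
\]
is also in $\ker R$. Suppose some coefficient is nonzero, and take such a cell $J$ of least level. Every other contributing cell is a proper subcell of $J$ or has interior disjoint from $J$, so its terms are orthogonal to $E_J$. Projecting onto $E_J$ gives $\sum_{i>d'}x_{J,i}\Pi_EF_i=0$, contrary to Lemma~\ref{lem:basis}(b). Thus the retained functions form a Riesz basis of $\ker R$.

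\paragraph{Step 4: Invertibility.}
Give coefficient sequences on $\mathcal N$ the norms $|c|_\tau^2=\sum_{I,g}|I|^{-2\tau}c_{I,g}^2$. The clusters contain finitely many neurons. By \eqref{eq:tv} and \eqref{eq:bessel}, the synthesis map $\Sigma c=\sum c_{I,g}U_Ig$ therefore satisfies $\|\Sigma c\|_\tau\le C|c|_\tau$.

Write $c=c'+c''$, where on each copy of cluster $i$ the vector $c'$ is a multiple of $c^{(i)}$ and $c''$ has first coordinate zero. This splitting is unique. It is bounded in both norms, because there are only $d$ clusters.

We have $R\Sigma c'=0$. By \eqref{eq:orth}, the map $c''\mapsto R\Sigma c''$ is block diagonal, with one block for each carried copy of a cluster. Each marked cell belongs to exactly one block. By Lemma~\ref{lem:lock}(b), each block is a copy of one of $d$ invertible matrices. The map is therefore an isomorphism onto the Hilbert sum of the $E_J$ over marked $J$. Since $|J(I,\nu)|=M^{-D}|I|$, its inverse is bounded in the weighted norms as well.

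Given $f\in H$, the equation $\Sigma c=f$ thus determines $c''$ uniquely through $R\Sigma c''=Rf$, and \eqref{eq:R} gives $|c''|_\tau\le C\|f\|_\tau$. Then $f-\Sigma c''\in\ker R$. By Step 3 and Lemma~\ref{lem:basis}(a), there is a unique $c'$ with $\Sigma c'=f-\Sigma c''$, and $|c'|_\tau\le C\|f\|_\tau$. Hence $\Sigma$ is a bijection from $\ell_2$ onto $H$, and
\begin{equation}\label{eq:final}
 \|\Sigma c\|_\tau\asymp|c|_\tau\qquad(\tau=0,s).
\end{equation}
The case $\tau=0$ says that $\mathcal N$ is a Riesz basis of $H$.

\paragraph{Step 5: Completion and approximation.}
The space $H$ has codimension $m$. No nonzero $\pi\in\Pol_{m-1}$ is orthogonal on $[0,1]$ to all translates of $\psi$. Otherwise the convolution of two nonzero compactly supported functions would vanish, which is impossible because their Fourier transforms are entire. So there are $m$ translates of $\psi$ whose restrictions to $[0,1]$ form a basis of a complement of $H$. Adding them to $\mathcal N$ gives a Riesz basis of $L_2[0,1]$. Passing to the normalization $\sqrt{w_k}$ multiplies its elements by factors from a finite set of positive numbers. This proves (i).

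List the $m$ added neurons first, followed by $\mathcal N$ in order of level. Let $u$ have bounded variation. Subtracting a combination of the first $m$ neurons, with coefficients at most $C\|u\|$, leaves a function $f=\Sigma c\in H$. By \eqref{eq:tv}, $\|f\|_s\le C(\|u\|+\TV(u))$. By \eqref{eq:final}, discarding the levels $n,n+1,\dots$ from its expansion causes an error of at most
\[
 CM^{-ns}|c|_s\le CM^{-ns}\big(\|u\|+\TV(u)\big).
\]
At most $C_1M^n$ neurons remain, for a constant $C_1$. Taking the largest $n$ with $C_1M^n\le K$ proves (ii). The values $K<C_1$ are covered by enlarging $C$.

\paragraph{Step 6: The real line.}
Copy $\mathcal N$ unitarily into $[-M^n,0]$ and $[0,M^n]$, and let $\mathcal N_n$ be the union of the two copies. It is a Riesz basis, with bounds independent of $n$, of the space $H_n$ of functions supported in $[-M^n,M^n]$ with $m$ vanishing moments on each side of $0$. These spaces increase. Their union is dense in $L_2(\R)$, since a function orthogonal to all of them is a polynomial on each half-line.

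Every $\mathcal N_n$ is a subfamily of the countable family of all $U_Ig$, with $I$ an $M$-adic interval of $\R$ and $g$ a cluster neuron. By \eqref{eq:bessel} and scaling, this larger family satisfies an upper frame bound. Pass to a subsequence along which the membership of each index $(I,g)$ in $\mathcal N_n$ is eventually constant, and call the limiting family $\mathcal N_\infty$.

Each finite subfamily of $\mathcal N_\infty$ lies in some $\mathcal N_n$, so its Gram matrix obeys the same bounds. For $f\in\bigcup_nH_n$, the lower frame inequality for $\mathcal N_n$ passes to $\mathcal N_\infty$ by dominated convergence. By density and the upper bound, it holds on all of $L_2(\R)$. Hence $\mathcal N_\infty$ is a Riesz basis of $L_2(\R)$, and it can be normalized as in Step 5.
\end{proof}

\section{Proof of Corollary \ref{cor:relu}}\label{app:cor}

\begin{proof}
The function \eqref{eq:group} vanishes to the left of its knots and equals $x\sum_i\alpha_i-\sum_i\alpha_it_i$ to their right. So it has compact support exactly when the first two sums in \eqref{eq:three} vanish. In that case, for large $x$,
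\[
 \int_\R\psi=\frac12\sum_i\alpha_i(x-t_i)^2=\frac12\sum_i\alpha_it_i^2 .
\]
The equivalence now follows from Proposition~\ref{prop:nec} and Theorem~\ref{thm:main}. After equal knots are merged, \eqref{eq:three} is a Vandermonde system. It has only the zero solution for at most three knots, and a one-dimensional solution space for four.
\end{proof}

\end{document}
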